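# Learning Belief Net Classifiers from Randomly Erased Data: A Two-Thirds Law for Correct Models, and the Price of Incorrect Ones

Claude

*Autonomous unpublished manuscript*

## Overview

Greiner et al. (GSSZ05; GSSZa) train belief net classifiers for conditional likelihood on instances whose attribute values were erased at random, and study experimentally how the outcome depends on the correctness of the model. This report gives matching bounds on the number of such instances that any learner needs in order to predict well on complete instances.

We assume binary variables, an augmented naïve Bayes structure of bounded in-degree, log-odds weights of norm at most $B$, and independent erasures at a known rate bounded away from 1. The distribution of the attributes is arbitrary. For a fixed erasure rate, a small fixed tolerance and enough attributes, the sample complexity is, up to polynomial factors,

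- $\exp\Theta(B^{2/3})$ if the conditional model is correct;
- $\exp\Theta(B^{2/3}+B^2/\ln^2(1/\delta))$ if it is wrong by at most a sufficiently small $\delta$;
- $\exp\Theta(B^2)$ if nothing is assumed about its correctness.

Section A states the full theorem, including the dependence on the tolerance, the erasure rate and the dimension. Section B estimates gradients from erased instances, Section C constructs the convex losses to which we apply those estimates, and Section D deduces the upper bounds. Sections E and F prove the lower bounds. Finally, Section G compares the theorem with earlier results.

## A. The Task and the Main Theorem

The class $Y$ and the attributes $X_1,\dots,X_n$ take values $\pm1$. In the structure $G$, each attribute has $Y$ as a parent and at most $k-1$ other parents. Thus naïve Bayes (NB) has $k=1$, and tree-augmented naïve Bayes (TAN) has $k=2$.

Let $\mathcal S$ consist of all subsets of the sets $\{i\}\cup\{j:X_j\text{ is a parent of }X_i\}$. Positive CPtables give class log-odds of the form
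$$f_w(x)=\sum_{S\in\mathcal S}w_Sx_S,\qquad x_S=\prod_{i\in S}x_i .$$
For NB and TAN, every $w$ comes from CPtables (RWGMT05), which can be read off the distribution proportional to $e^{yf_w(x)/2}$. For other structures we work with all the functions $f_w$, which may be a larger class. We measure weights by
$$\|w\|^2=w_\emptyset^2+\sum_i b_{\{i\}}^2,\qquad b_T=\sum_{S\supseteq T}|w_S| .$$
This norm is at least the Euclidean norm, and equals it for NB, which is ordinary logistic regression.

Write $\sigma(z)=1/(1+e^{-z})$ and $\ell(z)=\ln(1+e^{-z})$. For a finite measure $D$ and a real function $f$, put
$$\mathrm{Loss}_D(f)=\sum_{x,y}D(x,y)\,\ell(yf(x)),\qquad \mathrm{Gap}_D(f)=\mathrm{Loss}_D(f)-\inf_g\mathrm{Loss}_D(g),$$
where $g$ ranges over all functions. For a distribution, Loss is minus the log conditional likelihood, and $\mathrm{Gap}_D(f)=\mathbb E\,\kappa_{p(x)}(f(x))$. Here $p(x)=D(Y=1\mid x)$, and $\kappa_p(u)$ is the divergence $\mathrm{KL}(p\,\|\,\sigma(u))$ between Bernoulli laws. Note that $\kappa_p'(u)=\sigma(u)-p$.

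A distribution $D$ is **$\delta$-correct** if $\mathrm{Gap}_D(f_w)\le\delta$ for some $\|w\|\le B$. So $\delta=0$ says that the conditional model is correct, while every distribution is 1-correct.

A learner knows $G,B,\rho,\varepsilon,\delta$. It receives independent instances from $D$, with each attribute erased independently with probability $\rho$. Labels are not erased. It may output any function $f$, and it **succeeds** if
$$\mathrm{Loss}_D(f)\le\min_{\|w\|\le B}\mathrm{Loss}_D(f_w)+\varepsilon .$$
Let $N^*$ be the least positive sample size at which some learner succeeds with probability at least $2/3$ for every $\delta$-correct $D$.

**Theorem 1** Fix $k\ge1$, $\rho_0<1$ and $0<\alpha<1$. There are positive constants $c,C,\varepsilon_0$, depending only on these, with the following property. Let $G$ be any structure as above, $B\ge2$, $0<\rho\le\rho_0$ and $0<\varepsilon\le\varepsilon_0$. Put $V=\rho B^2$, $L=\ln(1/\varepsilon)$, $M=\ln(1/\delta)\in[0,\infty]$, and
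$$\Gamma=\begin{cases}\min\{\rho n,\ (VL^2)^{1/3}+VL^2/M^2\}&\text{if }0\le\delta\le\varepsilon^{1+\alpha},\\[2pt] \min\{\rho n,\ VL^2\}&\text{if }\varepsilon^{1-\alpha}\le\delta\le1.\end{cases}$$
In both ranges of $\delta$,
$$c\,\Gamma-C\ln(B/\varepsilon)\ \le\ \ln N^*\ \le\ C\,\Gamma+C\ln(nB/\varepsilon).$$
The upper bound is attained by stochastic gradient descent on a convex loss, which outputs some $f_w$ with $\|w\|\le B$. If the moral graph of $G$ has bounded treewidth, the number of real arithmetic operations obeys a bound of the same form.

Fix $\rho$ and $\varepsilon$, and let $B$ be at most polynomial in $n$. The theorem then has the following consequences.

- A correct model is learnable from polynomially many instances exactly when $B=O(\ln^{3/2}n)$. With no correctness assumption, the condition is $B=O(\ln^{1/2}n)$.
- The advantage of a correct model is fragile. For $n\ge B^2$, an error of $\delta=1/B$ already raises the exponent from $B^{2/3}$ to $B^2/\ln^2B$.
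- For $B\ge n^{3/2}$, discarding every incomplete instance is optimal up to the constant in the exponent, even for a correct model.

Below, unnumbered constants $c,C$ may change from line to line, and we decrease $\varepsilon_0$ whenever convenient.

## B. Dealing with Erased Values

Fix a complete instance $x$. Let $\tilde x_i=0$ if $x_i$ is erased, and $\tilde x_i=x_i/(1-\rho)$ otherwise. These variables are independent, with means $x_i$ and variances $\lambda=\rho/(1-\rho)$.

Identify $F:\{\pm1\}^n\to\mathbb C$ with its multilinear extension, and let $\partial_S$ denote the mixed derivative in the coordinates $S$. Expanding around $x$ gives
$$\mathbb E F(\tilde x)=F(x),\qquad [F]^2:=\mathbb E|F(\tilde x)|^2=\sum_{S\subseteq\{1,\dots,n\}}\lambda^{|S|}|\partial_SF(x)|^2 .\tag{1}$$
Products and exponentials are always formed on the cube, before taking the extension.

**Lemma 2** (a) $[x_iF]^2\le(2+2\lambda)[F]^2$. (b) If $\|w\|\le B$ and $\tau$ is real, then $[e^{i\tau f_w}]^2\le e^{CV\tau^2}$.

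**Proof:** (a) Write $F=F_0+x_iF_1$, so that $x_iF=F_1+x_iF_0$. Condition on the other coordinates of $\tilde x$, and let $u,v$ be the values of $F_0,F_1$. The two second moments are $|u+x_iv|^2+\lambda|v|^2$ and $|u+x_iv|^2+\lambda|u|^2$. Now use $|u|^2\le2|u+x_iv|^2+2|v|^2$.

(b) For $F=e^{i\tau f_w}$, the number $\partial_SF(x)$ is an iterated half-difference. It therefore equals the average, over $z_S\in[-1,1]^S$, of the corresponding mixed derivative of the smooth function $e^{i\tau f_w(z)}$. Since $|\partial_Tf_w|\le b_T$ on $[-1,1]^n$, the chain rule gives
$$|\partial_SF(x)|\le\sum_{\mathcal P}\prod_{T\in\mathcal P}|\tau|b_T ,$$
where $\mathcal P$ ranges over the partitions of $S$ into blocks with $b_T>0$. Such blocks have size at most $k$.

Let $b_T^*=b_{\{\min T\}}$. Since $\sum_{T\ni i}b_T\le2^{k-1}b_{\{i\}}$, and distinct blocks have distinct minima,
$$\sum_{\mathcal P}\prod_{T\in\mathcal P}b_T/b_T^*\le(1+2^{k-1})^{|S|}\le2^{k|S|}.$$
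By Cauchy–Schwarz, $|\partial_SF(x)|^2\le2^{k|S|}\sum_{\mathcal P}\prod_T\tau^2b_Tb_T^*$. Substituting in (1),
$$[F]^2\le\prod_{T\ne\emptyset}\Big(1+(2^k\lambda)^{|T|}\tau^2b_Tb_T^*\Big)\le\exp\Big(C\rho\tau^2\sum_ib_{\{i\}}^2\Big).\qquad∎$$

Low frequencies are thus cheap to estimate. For $H\ge1$, call $\varphi$ a **$(\theta,H)$-loss** if
$$\varphi(z)=\int_z^\infty(t-z)A(t)^2\,dt,\qquad A(z)=\int_{-\theta}^{\theta}a(\tau)e^{i\tau z}\,d\tau,$$
where $|a|\le H$, the function $A$ is real, and $A(z)=O(z^{-2})$ as $z\to+\infty$. Such a loss is nonnegative, nonincreasing and convex. By Plancherel's theorem, $|\varphi'|\le4\pi\theta H^2$.

**Proposition 3** Let $\varphi$ be a $(\theta,H)$-loss, $\Phi(w)=\mathbb E_D\,\varphi(yf_w(x))$ and $0<\gamma<1$. From $(nBH(1+\theta)/\gamma)^Ce^{CV\theta^2}$ erased instances, one can minimize $\Phi$ over $\|w\|\le B$ to within $\gamma$, with probability at least $2/3$.

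**Proof:** We have $\varphi'(z)=\varphi'(0)+z\int_0^1A(tz)^2dt$. Draw $\tau_1,\tau_2$ uniformly from $[-\theta,\theta]$ and $t$ uniformly from $[0,1]$, independently, and set
$$F_S(x)=yx_S\Big(\varphi'(0)+4\theta^2a(\tau_1)a(\tau_2)\,yf_w(x)\,e^{it(\tau_1+\tau_2)yf_w(x)}\Big).$$
The vector $(\operatorname{Re}F_S(\tilde x))_{S\in\mathcal S}$ is an unbiased estimate of $\nabla\Phi(w)$. Expand the factor $f_w$ into its at most $2^kn$ monomials. Lemma 2 then bounds the second moment of this vector by $Q^2=(nBH(1+\theta))^Ce^{CV\theta^2}$.

We use the standard guarantee for projected stochastic gradient descent (NJLS09). For a convex objective on a closed convex set that contains 0 and lies in the Euclidean ball of radius $B$, the average of $N$ iterates, started at 0 with step size $B/(Q\sqrt N)$, has expected suboptimality at most $BQ/\sqrt N$. Markov's inequality completes the proof. ∎

To compute the estimate, use $F(\tilde x)=\sum_{v\in\{\pm1\}^n}F(v)\prod_i(1+v_i\tilde x_i)/2$. Each term of $F_S$ is a product of factors on sets in $\mathcal S$, so variable elimination evaluates this sum in polynomial time when the treewidth is bounded. The projections are second-order cone programs. For the losses below, $a(\tau)$ and $\varphi'(0)$ are explicit or are one-dimensional integrals. They are needed only to accuracy inverse polynomial in $nBH(1+\theta)/\gamma$.

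## C. Losses with a Narrow Spectrum

We want a loss that bends on a scale of order one, although its frequencies are at most $\theta\ll1$. This is possible if we let it become huge, about $e^{L/\theta}$, on badly misclassified instances. A correct model produces very few of those. The exponent $(VL^2)^{1/3}$ will come from balancing $L/\theta$ against $V\theta^2$.

One analytic function serves both this construction and the lower bound. For $0<\theta\le1/30$, real $K$ with $|K|\ge1$, and $\operatorname{Re}s>0$, let
$$h(s)=\frac1{2\theta}\int_{-\theta}^{\theta}\frac{dt}{s-it},\qquad q_K(s)=(s^2+\theta^2)^3e^{Kh(s)} .$$
Values on the imaginary axis are limits from the right. The number $2\theta\operatorname{Re}h(s)$ is the angle that the segment $[-i\theta,i\theta]$ subtends at $s$. Hence
$$0\le\operatorname{Re}h\le\frac{\pi}{2\theta},\qquad \operatorname{Re}h(s)\ge\frac1{2\theta}\ \text{ if }|s|\le\theta,\qquad \operatorname{Re}h(i\tau)=0\ \text{ if }|\tau|>\theta.\tag{2}$$
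Also $h'(s)=-1/(s^2+\theta^2)$. So for $j\le3$, the derivative $q_K^{(j)}$ is $(s^2+\theta^2)^{3-j}e^{Kh}$ times a polynomial in $s,\theta,K$ of degree at most $j$ in $K$. In particular, $q_K$ and $q_K'$ tend to zero at $\pm i\theta$, and
$$|q_K^{(j)}(s)|\le C|K|^3e^{K\operatorname{Re}h(s)}\qquad(j\le3,\ |s|\le2).\tag{3}$$

**Lemma 4** For $0<\theta\le1/30$ and $T\ge8$, there is a $(\theta,e^{CT/\theta})$-loss with
$$|\varphi(z)-e^{-z/2}|\le e^{-2T}\max\{1,e^{-2z/3}\}\qquad\text{for all real }z .$$

**Proof:** Let $K\ge1$ and $r(s)=q_K(s)\big/\big(q_K(1/4)(s-1/4)\big)$. Cauchy's formula on the half-disc $\{\operatorname{Re}s>0,\ |s|<1/3\}$ gives
$$e^{-z/4}=\frac1{2\pi i}\oint r(s)e^{-sz}\,ds .$$
Define $2A(z)$ to be the contribution of the segment $[-i\theta,i\theta]$; that is, $a(\tau)=-r(-i\tau)/4\pi$. Then $A$ is real by conjugate symmetry, and $|a|\le Ce^{\pi K/(2\theta)}$.

On the rest of the contour, $\operatorname{Re}h\le1/(1/3-\theta)\le10/3$, whereas $h(1/4)\ge4/(1+16\theta^2)>3.9$. By (3), both $|r|$ and $|r''|$ are at most $CK^3e^{-K/2}$ there. Since $r$ and $r'$ vanish at $\pm i\theta$, we may integrate by parts twice without boundary terms. This yields
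$$|A(z)-\tfrac12e^{-z/4}|\le\eta\,\frac{\max\{1,e^{-z/3}\}}{(1+|z|)^2},\qquad \eta=CK^3e^{-K/2}.$$

If $\eta\le1$, then $|A(t)^2-\frac14e^{-t/2}|$ is at most $C\eta(1+t)^{-4}$ for $t\ge0$, and at most $C\eta e^{-2t/3}$ for $t<0$. Integrating against $t-z$ over $t\ge z$ gives $|\varphi(z)-e^{-z/2}|\le C\eta\max\{1,e^{-2z/3}\}$. Take $K$ to be a large constant multiple of $T$. ∎

**Lemma 5** Let $\varphi$ be as in Lemma 4. For $p\in[0,1]$, $\bar p=1-p$ and real $u$,
$$\kappa_p(u)-Ce^{-T/12}\ \le\ p\varphi(u)+\bar p\varphi(-u)-2\sqrt{p\bar p}\ \le\ Ce^{-T/12}+e^{CT/\theta}\kappa_p(u).$$

**Proof:** By symmetry, assume $u\ge0$. Let $e_p(u)=pe^{-u/2}+\bar pe^{u/2}-2\sqrt{p\bar p}$. Both $e_p$ and $\kappa_p$ vanish at $\ln(p/\bar p)$, in the limiting sense if $p\in\{0,1\}$. Since $e_p'(u)=\cosh(u/2)\kappa_p'(u)$, we get $e_p\ge\kappa_p$.

Next put $\beta=\sqrt{p\sigma(u)}+\sqrt{\bar p\sigma(-u)}$. Jensen's inequality gives $\kappa_p(u)\ge-2\ln\beta\ge1-\beta^2$, so
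$$e_p(u)=2\cosh(u/2)(1-\beta^2)\le2\cosh(u/2)\,\kappa_p(u).$$
For $u\le T$, the middle expression in the lemma is within $e^{-T}$ of $e_p(u)$, and both inequalities follow.

Now let $u>T$, so that $0\le\varphi(u)\le\varphi(T)\le2e^{-T/2}$. Since $\varphi(-T)-\varphi(1-T)\ge1$, convexity gives $\varphi(-u)\ge\varphi(-T)+u-T$. Also $\kappa_p(u)\le\kappa_p(T)+\bar p(u-T)$. The left inequality therefore follows from its case $u=T$.

For the right inequality it remains to bound $\bar p\varphi(-u)$. If $\bar p\le e^{-3u/4}$, this is at most $2e^{-u/12}$. Otherwise,
$$\kappa_p(u)\ge p\ln p+\bar p(\ln\bar p+u)\ge\bar p(u/4-1)\ge\bar pu/8 .$$
The bound on $|\varphi'|$ gives $\varphi(-u)\le e^{CT/\theta}u$, which finishes the proof. ∎

For larger $\delta$ we need losses that grow less violently. For real $m\ge1$, define
$$\ell_m(z)=\int_z^\infty\frac{e^{-t/2}}{2\cosh^m(t/2m)}\,dt .$$
Then $\ell_1=\ell$ and $\ell_m(0)\le1$. Fix a smooth even function $\omega:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$.

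**Lemma 6** For $0<\eta\le1/2$, there is a $(\theta,C2^m)$-loss with $\theta\le C(1+m^{-1}\ln(1/\eta))$ and $|\varphi-\ell_m|\le\eta(1+\ell_m)$.

**Proof:** We have $\ell_m''=A_m^2$, where $A_m(z)=2^{(m-1)/2}e^{z/2m}(1+e^{z/m})^{-(m+1)/2}$. On the strip $|\operatorname{Im}z|\le\pi m/2$ we have $\operatorname{Re}e^{z/m}\ge0$. So $A_m$ is analytic there, with $|A_m(z)|\le2^{m/2}e^{-|\operatorname{Re}z|/2m}$.

Write $A_m(z)=\int a_m(\tau)e^{i\tau z}d\tau$. Shifting the contour in the formula for $a_m$ shows that $a_m$ and its first two derivatives are at most $C2^me^{-m|\tau|}$ in modulus. For $\theta\ge1$, take $a(\tau)=a_m(\tau)\omega(\tau/\theta)$. Two integrations by parts give
$$|A_m(z)|\le\frac{C2^m}{(1+|z|)^2},\qquad|A(z)-A_m(z)|\le\frac{C2^me^{-m\theta/2}}{(1+|z|)^2}.$$
Therefore $|\varphi(z)-\ell_m(z)|\le C4^me^{-m\theta/2}(1+\max\{0,-z\})$. Finally, $\ell_m(z)\ge-z/2$, because $\ell_m$ is convex and $\ell_m'(0)=-1/2$. ∎

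## D. Proof of the Upper Bound

**The bound $\rho n$.** Use the gradient of $\ell(yf_w(x))$, multiplied by $(1-\rho)^{-n}$, when the instance is complete, and use zero otherwise. This estimate is unbiased, with second moment at most $2^kn\,e^{C\rho n}$. Now run stochastic gradient descent as in Proposition 3.

**Very small $\delta$.** Apply Proposition 3 to the loss of Lemma 4, with $T=24L$ and $\gamma=\varepsilon/3$. Average Lemma 5 over $x$, using its left inequality for the output $\hat w$ and its right inequality for a weight vector of gap at most $\delta$. This gives
$$\mathrm{Gap}_D(f_{\hat w})\le\varepsilon/3+C\varepsilon^2+e^{CL/\theta}\delta .$$
So there is a constant $C_0$ such that the learner succeeds whenever $C_0L/M\le\theta\le1/30$. The logarithm of its sample size is at most $C(L/\theta+V\theta^2)+C\ln(nB/\varepsilon)$.

If $M\ge30C_0L$, choose
$$\theta=\min\big\{1/30,\ \max\{(L/V)^{1/3},\,C_0L/M\}\big\}.$$
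Then $L/\theta\le30L+(VL^2)^{1/3}$ and $V\theta^2\le(VL^2)^{1/3}+C_0^2VL^2/M^2$, as required.

**The remaining values of $\delta$.** Apply Proposition 3 to the loss of Lemma 6, with $\eta=\gamma=\varepsilon/20$. Let $\Phi_m(w)=\mathbb E\,\ell_m(yf_w(x))$, and let $\Phi_m^*\le1$ be its minimum over $\|w\|\le B$. The output satisfies $(1-\eta)\Phi_m(\hat w)\le\Phi_m^*+4\eta$, and hence
$$\Phi_m(\hat w)\le\Phi_m^*+\varepsilon/2.\tag{4}$$
With $m=1$, this is success for every $D$. Here $\theta=O(L)$, which gives the exponent $VL^2$.

There remains the range $(1+\alpha)L\le M<30C_0L$, where the exponent $O(V)$ suffices. The derivative of $p\ell_m(u)+\bar p\ell_m(-u)$ is $\kappa_p'(u)$ times
$$\cosh(u/2)/\cosh^m(u/2m)\ \in\ [1,2^{m-1}].$$
So the excess of $\Phi_m(w)$ over the infimum of the $\ell_m$-risk among all functions lies between $\mathrm{Gap}_D(f_w)$ and $2^{m-1}\mathrm{Gap}_D(f_w)$. By (4),
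$$\mathrm{Loss}_D(f_{\hat w})-\min_{\|w\|\le B}\mathrm{Loss}_D(f_w)\le(2^{m-1}-1)\delta+\varepsilon/2 .$$
Choose $2^{m-1}=1+\varepsilon^{-\alpha}/2$. The right side is then at most $\varepsilon$. Since $m\ge\alpha L$, we have $\theta=O(1)$, and $H$ is polynomial in $1/\varepsilon$. ∎

## E. Lower Bound: Model is Correct or Nearly So ($\delta\le\varepsilon^{1+\alpha}$)

Both lower bounds use only constant and single-attribute weights, so they apply to every $G$. We describe a measure by its density $D(x,y)$ with respect to the uniform law of $x$.

For uniform $X$, let $\|F\|_\rho$ be the $L^2$ norm of the conditional expectation of $F(X)$ given the erased instance. It bounds the $\ell^1$ norm, after erasure, of the signed measure with density $F$. If $F=\sum_Sc_Sx_S$, then
$$\|F\|_\rho^2=\sum_S(1-\rho)^{|S|}|c_S|^2 .\tag{5}$$

**Lemma 7** Let $D_+,D_-$ be measures with masses in $[Z_0,Z]$, whose normalizations are $\delta$-correct. Suppose $f_+,f_-$ have weights of norm at most $B$, and every $f$ satisfies
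$$\sum_\pm\big(\mathrm{Loss}_{D_\pm}(f)-\mathrm{Loss}_{D_\pm}(f_\pm)\big)>2\varepsilon Z .$$
If $D_+-D_-$ has $\ell^1$ norm at most $\Delta$ after erasure, then $N^*\ge Z_0/(3\Delta)$.

**Proof:** No output succeeds for both normalized measures, so the two laws of the sample must be at total variation distance at least $1/3$. The masses differ by at most $\Delta$. Hence the laws of one erased instance are at distance at most $\Delta/Z_0$. ∎

For a sequence $g$ on $\mathbb Z$, write $\hat g(u)=\sum_jg(j)u^j$ and $\|g\|_*=\sum_j(1+|j|)^2e^{|j|/2}|g(j)|$. This norm is submultiplicative under convolution. We need a sequence whose transform is close to $+1$ and $-1$ on two short arcs, one for each class.

**Lemma 8** There is an absolute constant $C_1$ such that, for $K\ge1$ and $0<\theta\le1/30$, some real sequence $\chi$ satisfies
$$\|\chi\|_*\le e^{C_1K},\qquad|\hat\chi(e^{y/2+i\tau})-y|\le e^{C_1K-K/(2\theta)}\quad(y=\pm1,\ |\tau|\le\theta).$$

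**Proof:** The function $\nu(v)=q_{-K}(1-v)$ is analytic and has no zeros in the open unit disc. Its Taylor coefficients $\nu_j$ are real. By (3), Parseval's identity and Cauchy–Schwarz, $\sum_j(1+j)^2|\nu_j|\le CK^3$. By (2), $|\nu(e^{i\tau})|\le e^{-K/(2\theta)}$ for $|\tau|\le\theta$. On the circle $|v|=e^{-1/2}$ we have $\operatorname{Re}(1-v)>1/3$, and so $|\nu(v)|\ge e^{-CK}$.

On the annulus $e^{-1/2}<|u|<e^{1/2}$, let $\Psi(u)=\nu(e^{-1/2}u)\,\nu(e^{-1/2}/u)$. Identifying functions with their Laurent coefficients, we have $\|\Psi\|_*\le CK^6$. Integration over the unit circle shows that the Laurent coefficients of $1/\Psi$ are at most $e^{CK}$ in modulus. Split $1/\Psi=g^++g^-$ into nonnegative and negative powers, and put
$$\psi=\Psi g^+=1-\Psi g^- .$$

The two norms with weights $(1+|j|)^2e^{-j/2}$ and $(1+|j|)^2e^{j/2}$ are also submultiplicative. The first expression for $\psi$ bounds the first norm by $e^{CK}$, and the second expression bounds the second. Hence $\|\psi\|_*\le e^{CK}$.

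On each of the two arcs in the lemma, one factor of $\Psi$ is at most $e^{-K/(2\theta)}$ in modulus. So $|\psi|\le e^{CK-K/(2\theta)}$ on the inner arc, and $|1-\psi|\le e^{CK-K/(2\theta)}$ on the outer arc. Take $\hat\chi=2\psi-1$. ∎

**Proof of the first lower bound:**

*Step 1: two exact logistic models on the integers.* Let $t=\varepsilon^{1/3}$ and $K=L/(4C_1)$, so that $te^{C_1K}\le1/2$. Using convolution powers, define
$$R=\sum_{i\ge0}(t|\chi|)^{*i},\qquad Q=-t\,\chi*R .$$
Then $\|R\|_*\le2$ and $\|Q\|_*\le1$. If $\mathbf 1_0$ is the unit mass at 0, then $R=\mathbf 1_0+t|\chi|*R$, so $R\pm Q\ge\mathbf 1_0$. Put
$$P_\pm(j,y)=\tfrac12\,(R(j)\pm Q(j))\,e^{yj/2}(1\pm yt).$$
These are nonnegative, with log-odds $j\pm\beta$, where $\beta=\ln\frac{1+t}{1-t}\le1$.

Their difference is $d_y(j)=e^{yj/2}(Q(j)+ytR(j))$. With $u=e^{y/2+i\tau}$, its transform is $\hat d_y(e^{i\tau})=t\hat R(u)(y-\hat\chi(u))$. Therefore
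$$\sum_j(1+|j|)^2|d_y(j)|\le2,\qquad|\hat d_y(e^{i\tau})|\le\gamma:=e^{-K/(2\theta)}\quad(|\tau|\le\theta).$$

*Step 2: the low frequencies of the difference.* Let $\Lambda$ be the real sequence with $\hat\Lambda(e^{i\tau})=\omega(\tau/\theta)$ for $|\tau|\le\pi$, and let $E_y=\Lambda*d_y$. Fourier inversion gives $|E_y(j)|\le\gamma$. Since $|\Lambda(j)|\le C\theta(1+\theta|j|)^{-4}$, we also have $\sum_j(1+|j|)^2|E_y(j)|\le C\theta^{-2}$. Splitting the sum at $|j|=\gamma^{-1/3}$,
$$\xi:=\sum_{j,y}(2+|j|)|E_y(j)|\le C\theta^{-2}\gamma^{1/3}\le\varepsilon^{c_1/\theta},$$
where $c_1=1/(28C_1)$. From now on $\theta\le\theta_1:=\min\{1/30,c_1\}$, so $\xi\le\varepsilon$.

*Step 3: embedding in the cube.* Let $W=\lceil4\pi/\theta\rceil\le13/\theta$, and let $r$ be the largest even integer not exceeding $\min\{n/W,B^2/W^3\}$. Let $a_1,\dots,a_{rW}$ list each of $1,\dots,W$ exactly $r$ times. Set
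$$\zeta(x)=\tfrac12\sum_{i\le rW}a_ix_i,\qquad f_\pm=\zeta\pm\beta .$$
The squared norm of these weights is at most $1+B^2/4\le B^2$.

For uniform $x$, the variable $\zeta$ is integer-valued and is the sum of two independent, identically distributed symmetric variables. Its largest atom is therefore $U=\Pr(\zeta=0)$. Chebyshev's inequality gives $U\ge c/B$.

For $\theta/2\le|\tau|\le\pi$ we have $|\sum_{a=1}^W\cos\tau a|\le\pi/|\tau|\le W/2$. Thus $\sum_{a=1}^W\sin^2(\tau a/2)\ge W/4$, and
$$\|e^{i\tau\zeta}\|_\rho^2=\prod_i\big(1-\rho\sin^2(\tau a_i/2)\big)\le e^{-\rho rW/4}.$$
The transform of $d_y-E_y$ is bounded by 2 and is supported on these frequencies. Also $rW\ge\min\{n,B^2/W^2\}-2W$. Hence
$$\sum_y\|(d_y-E_y)(\zeta)\|_\rho\le4e^{-\rho rW/8}\le\Delta_0:=4\exp\big(-c\min\{\rho n,V\theta^2\}+4/\theta\big).$$

*Step 4: two pairs of hard distributions.* Evaluate the following densities at $j=\zeta(x)$.

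- Pair I is $D_\pm=P_\pm$.
- Pair II is $D_\pm=P_\pm+\max\{\mp E_y,0\}$, whose difference is $d_y-E_y$.

All four masses lie in $[U,4U]$. Pair I is 0-correct, and has $\Delta\le\Delta_0+U\xi$. In Pair II, the added part contributes at most $U\xi$ to the loss of $f_\pm$, because $\ell(y(j\pm\beta))\le2+|j|$. So Pair II is $\xi$-correct after normalization, and has $\Delta\le\Delta_0$.

On the event $\zeta=0$, the densities $P_\pm$ have marginal density at least 1 and class probabilities $(1\pm t)/2$. Pinsker's inequality gives $\sum_\pm\mathrm{Gap}_{P_\pm}(f)\ge Ut^2$ for every $f$. For either pair, the sum in Lemma 7 is thus at least $U(t^2-2\xi)>8\varepsilon U$, and the lemma applies.

*Step 5: choosing $\theta$.* Let $\Gamma_1=\min\{\rho n,(VL^2)^{1/3}\}$ and $\Gamma_2=\min\{\rho n,VL^2/M^2\}$. Since $\Gamma\le\Gamma_1+\Gamma_2$, it suffices to prove the bound for each.

If $\Gamma_1\le L/\theta_1$, the bound for $\Gamma_1$ is trivial. Otherwise use Pair I with $\theta=L/\Gamma_1$. Then $\min\{\rho n,V\theta^2\}\ge\Gamma_1$, $4/\theta=4\Gamma_1/L$ and $\xi\le e^{-c_1\Gamma_1}$. As $L$ is large, $\ln N^*\ge c\Gamma_1-C\ln B$.

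For $\Gamma_2$ we may assume $\Gamma_2>\Gamma_1$, which forces $M<(VL^2)^{1/3}<\Gamma_2$. Use Pair II with $\theta=\theta_1L/M$. Then $\xi\le\delta$, $\min\{\rho n,V\theta^2\}\ge\theta_1^2\Gamma_2$ and $4/\theta\le4\Gamma_2/(\theta_1L)$. So $\ln N^*\ge c\Gamma_2-C\ln B$. ∎

The two hard models differ only in $w_\emptyset$. This bound therefore holds even if the learner is told every attribute weight.

## F. Lower Bound: Model Error May Exceed the Tolerance ($\delta\ge\varepsilon^{1-\alpha}$)

**Proof of the second lower bound:** Let $m$ be the largest even integer not exceeding $\alpha L/40$. For small $\varepsilon_0$, the integer $m$ is large and $m^{-m/2}\le\varepsilon$. Let $l$ be the largest odd integer not exceeding $\min\{n,m^2B^2\}$. If $l<2m$, then $n=O(L)$ and the bound is trivial. Otherwise let $d$ be the largest odd integer not exceeding $l/2m$, so that $d\ge l/6m$.

With $T_d$ the Chebyshev polynomial, set
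$$\zeta=\tfrac12\sum_{i\le l}x_i,\qquad f_0=\zeta/m,\qquad J(\zeta)=\left(\frac{T_d(2\zeta/l)}{2d\zeta/l}\right)^m .$$
The polynomial $J$ is even and has degree at most $l/2$. Its zeros are real and $J(0)=1$, so $J(iv)\ge1$ for real $v$. For odd $d$ we have $|T_d(s)|\le\min\{1,d|s|\}$ on $[-1,1]$, so
$$0\le J(\zeta)\le\min\{1,(3m/|\zeta|)^m\}\qquad(|\zeta|\le l/2).$$
Every atom of $\zeta$ has probability at most $U:=l^{-1/2}$. Summing the last bound gives
$$\mathbb EJ\le CmU,\qquad\mathbb E\big[J\,\ell(f_0)\,\mathbf 1\{f_0<-m\}\big]\le Cm^2(3/m)^mU\le\varepsilon U.\tag{6}$$

We next show that
$$\mu:=\mathbb E\big[x_1\cdots x_l\,J(\zeta)\,\sigma(-\zeta/m)\big]\quad\text{satisfies}\quad|\mu|\ge Ue^{-\pi^2m}.\tag{7}$$
Let $\Pi(z)=\prod_{j=0}^{(l-1)/2}\big(z^2-(j+\frac12)^2\big)$, whose zeros are the values of $\zeta$. Since $\Pi'(j-l/2)=(-1)^{l-j}j!\,(l-j)!$, the number $\mu$ is $2^{-l}l!$ times the sum of the residues of $J(z)\sigma(-z/m)/\Pi(z)$ at those zeros.

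On the circles $|z|=2\pi mj$, with $j$ a large integer, this function is $O(|z|^{-2})$. So all its residues sum to zero. Its other poles are the points $iv$ with $v$ an odd multiple of $\pi m$. Their residues, $-mJ(iv)/\Pi(iv)$, are real and of one sign.

Keep only $v=\pi m$. The product formula for $\cosh$ gives $|\Pi(iv)|\le2^{-l-1}(l!!)^2\cosh\pi v$. Therefore
$$|\mu|\ge\frac{2m}{\cosh(\pi^2m)}\cdot\frac{(l-1)!!}{l!!}.$$
Since $(l-1)!!/l!!\ge l^{-1/2}$, this proves (7).

Now let $a=(\varepsilon e^{25m})^{1/2}\le1/2$, and define
$$D_\pm(x,+1)=(1\pm a\,x_1\cdots x_l)\,J(\zeta),\qquad D_\pm(x,-1)=J(\zeta)\,e^{-f_0}\,\mathbf 1\{f_0\ge-m\}.$$
By (6), (7) and $\mathbb EJ\ge|\mu|$, their masses lie between $Z_0=Ue^{-10m}$ and $Z=Ue^{2m}$.

Where $f_0\ge-m$, their log-odds differ from $f_0$ by at most $2a$. Since $\kappa_p''\le1/4$, (6) gives
$$\mathrm{Gap}_{D_\pm}(f_0)\le a^2Z+2\varepsilon U\le\varepsilon e^{38m}Z_0\le\varepsilon^{1-\alpha}Z_0 .$$
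Both normalized measures are therefore $\delta$-correct.

The average $P=(D_++D_-)/2$ has log-odds exactly $f_0$ where $f_0\ge-m$. So by (6), every $f$ satisfies
$$\mathrm{Loss}_{D_+}(f)+\mathrm{Loss}_{D_-}(f)=2\,\mathrm{Loss}_P(f)\ge2\,\mathrm{Loss}_P(f_0)-2\varepsilon U .$$

Let $b=a\mu/Z$ and $f_\pm=f_0\pm b$. These weights have squared norm at most $1+l/4m^2\le B^2$. At $f_0$, the derivative of $\mathrm{Loss}_{D_+}-\mathrm{Loss}_{D_-}$ in the constant weight is $-2a\mu$. The second derivative of each loss in that weight is everywhere at most $Z/4$. Thus
$$\mathrm{Loss}_{D_+}(f_+)+\mathrm{Loss}_{D_-}(f_-)\le2\,\mathrm{Loss}_P(f_0)-2a\mu b+Zb^2/4\le2\,\mathrm{Loss}_P(f_0)-a^2\mu^2/Z .$$
By (7), $a^2\mu^2/Z\ge\varepsilon Ue^{3m}>2\varepsilon U+2\varepsilon Z$, so Lemma 7 applies.

Finally, the difference $2a\,x_1\cdots x_lJ(\zeta)$ is bounded by 1 and contains only monomials of degree at least $l/2$. By (5), we may take $\Delta=e^{-\rho l/4}$. Hence
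$$\ln N^*\ge\rho l/4-10m-\ln(3mB)\ge c\min\{\rho n,VL^2\}-C\ln(B/\varepsilon).$$
This completes the proof of Theorem 1. ∎

## G. Theorem 1 vs Other Results

**ELR and frequency estimates.** On erased data, the ELR algorithm of (GSSZ05) optimizes the conditional likelihood of erased queries. That target can differ from ours even when $\delta=0$.

Take a duplicated attribute, as in the "Correctness of Structure" study of (GSSZa). Let $Y$ be uniform, $X_1=X_2$ and $\Pr(X_1=Y\mid Y)=p\in(\frac12,1)$. The loss on erased queries is strictly convex in the NB log-ratios, so by symmetry each observed attribute contributes $wx_i$ at the optimum. The first-order condition is $\rho\sigma(w)+(1-\rho)\sigma(2w)=p$. The prediction $\sigma(2w)$ on a complete instance therefore exceeds $p$, even in the large-sample limit.

If instead the whole joint distribution is NB, smoothed frequency estimates need only polynomially many erased instances. Theorem 1 measures the cost of giving up that assumption about the attributes.

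**Logistic regression with missing covariates.** The closest work is by Choudhury, Verchand, Samworth and Pananjady (CVSP26). They estimate the weight vector of a correct logistic model with an unknown covariate distribution, and prove minimax bounds that match up to constants in the exponent. Recovering the weights costs a number of instances exponential in the norm bound even with complete data. Prediction from complete data has polynomial cost, so the superpolynomial costs in Theorem 1 are due entirely to the erasures.

Goel, Kane and Klivans (GKK19) learn Ising models from erased samples with unbiased gradients of the exponential loss, at a cost exponential in the $\ell^1$ norm of the weights. Section B follows their strategy of correcting the gradient of a surrogate loss. The losses of Section C are what make the cost subexponential in $B$. We know of no earlier bound of that kind for conditional likelihood.

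Related settings include high-dimensional imputation (VM24), learning from a limited number of attributes per instance (BHK16), and large-margin classification with erasures (LE26).

**Population recovery.** Estimating point probabilities from randomly flipped bits costs $\exp\Theta(n^{1/3}L^{2/3})$ instances in high dimension (PSW17; DOS20). Those papers use estimates for analytic functions on short arcs, related to (BE97), and our balance between $L/\theta$ and $V\theta^2$ is modeled on theirs. Under erasures at a fixed rate, however, their problem has polynomial sample complexity. Our task also requires a loss that is convex, and hard distributions that satisfy the logistic law exactly.

**Classical ingredients.** Lemma 4 uses Carleman's reconstruction formula (Aiz93). The exponential loss is known to recover log-odds (FHT00), and Lemma 7 is Le Cam's two-point method. Multiplying parity by a polynomial of low degree, as in Section F, is the standard dual-polynomial device (Spa08).

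**What remains open.** We have not determined the constants in the exponent, or their behavior as $\rho\to1$. The theorem also leaves out the window $\varepsilon^{1+\alpha}<\delta<\varepsilon^{1-\alpha}$. There, monotonicity in $\delta$ places the exponent between $\min\{\rho n,V\}$ and $\min\{\rho n,VL^2\}$, up to constants and the logarithmic terms of Theorem 1.

## References

(Aiz93) L. Aizenberg. *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.

(BE97) P. Borwein and T. Erdélyi. Littlewood-type problems on subarcs of the unit circle. *Indiana University Mathematics Journal*, 46, 1997.

(BHK16) B. Bullins, E. Hazan, and T. Koren. The limits of learning with missing data. In *NIPS*, 2016.

(CVSP26) J. Ray Choudhury, K. A. Verchand, R. J. Samworth, and A. Pananjady. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292, 2026.

(DOS20) A. De, R. O'Donnell, and R. Servedio. Sharp bounds for population recovery. *Theory of Computing*, 16, 2020.

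(FHT00) J. Friedman, T. Hastie, and R. Tibshirani. Additive logistic regression: a statistical view of boosting. *Annals of Statistics*, 28, 2000.

(GKK19) S. Goel, D. M. Kane, and A. R. Klivans. Learning Ising models with independent failures. arXiv:1902.04728, 2019.

(GSSZ05) R. Greiner, X. Su, B. Shen, and W. Zhou. Structural extension to logistic regression: Discriminative parameter learning of belief net classifiers. *Machine Learning*, 59(3):297–322, 2005.

(GSSZa) R. Greiner, X. Su, B. Shen, and W. Zhou. Appendix to "Structural Extension to Logistic Regression". Report accompanying (GSSZ05).

(LE26) Learning with erasures. Preprint, arXiv:2612.39885.

(NJLS09) A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

(PSW17) Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574, 2017.

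(RWGMT05) T. Roos, H. Wettig, P. Grünwald, P. Myllymäki, and H. Tirri. On discriminative Bayesian network classifiers and logistic regression. *Machine Learning*, 59(3), 2005.

(Spa08) R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

(VM24) K. A. Verchand and A. Montanari. High-dimensional logistic regression with missing data: Imputation, regularization, and universality. arXiv:2410.01093, 2024.
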